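# How many weight functions can a weighted likelihood diagnostic use? Sharp thresholds for the meta Wald test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The meta Wald test of Fung (2022) checks an insurance loss model by comparing score-based weighted likelihood estimators (SWLE) computed under $K$ weight functions. This paper determines how large a sample the test needs in log-normal regression. For Gaussian weights with a common width, we give an explicit number $N$ such that, up to a factor $e^{O(\sqrt K)}$, the test is calibrated when $n\gg N$ and rejects the true model with probability tending to one when $n\ll N$. For equally spaced centres in a fixed interval, the transition occurs at $K\sim\log n/(2\log\log n)$. The cause is an exact differential identity that links the estimators. Using an observed Jacobian in the covariance matrix removes the dependence on spacing and moves the threshold to an explicit multiple of $\log n$. This second threshold is also sharp.

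## 1 Introduction

Actuaries who fit a generalized linear model (GLM) to insurance losses need to know whether it describes small, moderate and large claims equally well. Building on Fung (2021), Fung (2022) introduces the SWLE, which emphasizes a chosen range of losses through a weight function while remaining consistent. Estimates from $K$ different weights should therefore agree under a correct model. The meta Wald statistic measures their disagreement, in the spirit of Hausman (1978). It has a chi-square limit when the weights are fixed and $n\to\infty$.

Since each SWLE is cheap to compute, it is tempting to scan the loss distribution with a fine grid of weights. The simulations of Fung (2022) suggest caution. At $n=250$, moving from $K=2$ to $K=5$ raises the size of the 5% test from 0.050 to 0.108 in the linear model, and from 0.056 to 0.292 in the Gamma GLM. We therefore ask: *how large must the sample be for a given set of weight functions, and what happens when it is smaller?*

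Wald statistics are known to be fragile. Gregory and Veall (1985) show their sensitivity to the form of a nonlinear restriction. Dufour et al. (2013) and Drton and Xiao (2016) derive nonstandard limits at singular points of the null hypothesis, and the former also exhibit divergence. Liu (2026) finds an extra limiting term when the compared quantities obey model-imposed relations. These results concern a fixed set of degenerate restrictions. The meta Wald restrictions are linear and of full rank, and every fixed set of weights gives a regular problem.

For a growing number of moment conditions, Donald et al. (2003) give general sufficient conditions for a chi-square approximation. Closer to our setting, Basse-O'Connor and Kramer-Bang (2025) bound the error of the normal approximation to $m$ sample Hermite moments. Their upper bound vanishes when $m/\log n$ stays below $1/(3\log3)$. Their lower bound holds for $n$ beyond an unspecified function of $m$, so it does not locate a threshold.

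This paper makes three contributions for the linear model on log losses, with arbitrary bounded covariates.

Firstly, we show that the SWLE obeys an exact differential identity as the centre of the weight moves.

Secondly, we use this structure to find the required sample size for every configuration of centres in a bounded interval. It grows faster than exponentially in $K$, and below it the size of the test tends to one. Weights with a common centre need at most an exponentially large sample.

Thirdly, we modify the statistic and find its exact threshold. The same proof gives the threshold $\frac12\log n$ for the Hermite chi-square statistic.

Section 2 fixes the notation and Section 3 derives the identity. Sections 4 and 5 treat the original and modified tests, and Section 6 concludes. Regularity conditions and proofs are in the Appendix.

## 2 Linear model and meta Wald test

Let $Y_i$ be a log loss with covariates $x_i\in\mathbb R^P$, whose first entry is one. We work throughout under the null hypothesis
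$$Y_i\mid x_i\sim\mathcal N(x_i^T\beta_0,\phi_0),\qquad i=1,\dots,n.\tag{2.1}$$
Write $\Psi=(\beta^T,\phi)^T$, and let $f$ be the conditional density. Given a weight $W$, put $f^*=fW/\int fW\,dy$. The SWLE solves $\sum_iW(Y_i)\,\partial_\Psi\log f^*(Y_i;x_i,\Psi)=0$.

The weights have the form $W(y)=\exp(ty-sy^2/2)$. In the notation of Fung (2022), $s=1/\tilde\phi$ and $t=\tilde\theta/\tilde\phi$. That paper uses two designs, which it calls "alternative" and "standard" respectively:

- **Sliding weights:** $W_k=W_{t_k}$, where $W_t(y)=\exp(ty-sy^2/2)$, $s>0$ is fixed and $t_k\in[-T,T]$.
- **Nested weights:** $W_k(y)=\exp\{-s_k(y-\tilde\theta)^2/2\}$, where $\tilde\theta$ is fixed and $s_k\in[0,T]$.

Let $\hat\Psi^{\rm meta}$ stack the estimates $\hat\Psi^{(1)},\dots,\hat\Psi^{(K)}$. Following Fung (2022), let $\hat\Sigma$ be its asymptotic covariance matrix, evaluated at the maximum likelihood estimator (MLE) $\hat\Psi$ and the empirical covariate distribution. The meta Wald statistic for the successive differences has the minimum distance form
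$$Z_n=n\min_{\Psi\in\mathbb R^{P+1}}(\hat\Psi^{\rm meta}-\mathbf 1\otimes\Psi)^T\hat\Sigma^{-1}(\hat\Psi^{\rm meta}-\mathbf 1\otimes\Psi).\tag{2.2}$$
It is referred to $\chi^2_\nu$ with $\nu=(P+1)(K-1)$. Both $K$ and the weights may vary with $n$. We call a statistic **calibrated** if its Kolmogorov distance from $\chi^2_\nu$ tends to zero.

## 3 SWLE as a function of the weight

For a function $u(x,y)$ with $y$-derivative $u_y$, define a row vector and the Gaussian Stein operator by
$$g(u)=(x^Tu,\;u_y),\qquad \mathcal A_\Psi u=(y-x^T\beta)u-\phi u_y=yu-g(u)\Psi .$$
Both act entrywise on $\mathbf w=(x^T,y)^TW$. Let $\mathbb P_n$ denote the sample average. Let $\hat E$ denote expectation when $x$ has its empirical distribution and $Y\mid x$ follows the model fitted by the MLE.

**Lemma 1.**

1. *The SWLE equations are equivalent to $\mathbb P_n\mathcal A_\Psi\mathbf w=0$. Hence $\hat\Psi^{(k)}=\{\mathbb P_ng(\mathbf w_k)\}^{-1}\mathbb P_n(y\mathbf w_k)$, and $\hat\Sigma$ has blocks*
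$$\hat\Sigma_{kl}=\{\hat Eg(\mathbf w_k)\}^{-1}\hat\Omega_{kl}\{\hat Eg(\mathbf w_l)\}^{-T},\qquad\hat\Omega_{kl}=\hat E[\mathcal A_{\hat\Psi}\mathbf w_k(\mathcal A_{\hat\Psi}\mathbf w_l)^T].\tag{3.1}$$
2. *Wherever the inverse exists, the SWLE $(\hat\beta(t),\hat\phi(t))$ under the weight $W_t$ satisfies*
$$\sum_{i=1}^nW_t(Y_i)\{x_i^T\hat\beta'(t)+(t-sY_i)\hat\phi'(t)\}=0.\tag{3.2}$$

Part 1 identifies the SWLE as a Stein moment estimator in the sense of Ebner et al. (2023).

Informally, part 2 explains the results below. The matrix $\hat\Sigma$ describes a linearized path, which obeys (3.2) with sample averages replaced by fitted expectations. It thus assigns a very small variance to contrasts that approximate this linearized identity. The actual path misses that identity by an amount of order $1/n$. A fine grid of weights detects the discrepancy and reports it as misspecification.

## 4 Model diagnostic with many weight functions

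### 4.1 Sliding weights

Put $v=(\phi_0^{-1}+2s)^{-1}$ and define
$$H=\sum_{k=1}^K\prod_{l\ne k}\frac1{v(t_k-t_l)^2},\qquad N=(2K)!\,H^2.\tag{4.1}$$

**Theorem 1.** *Suppose that the weights are sliding and the conditions of Appendix A hold. There is a constant $C$, not depending on $K$ or the $t_k$, with the following properties.*

1. *If $Ne^{C\sqrt K}/n\to0$, then $Z_n$ is calibrated.*
2. *If $Ne^{-C\sqrt K}/n\to\infty$, then $Z_n/K\to\infty$ in probability. At every fixed level, the true model is rejected with probability tending to one.*

Since the $t_k$ are bounded, $\log N\ge2K\log K-O(K)$. The factor $e^{C\sqrt K}$ is therefore of much smaller order than $N$. The covariates affect only $C$.

**Corollary 1.** *Let the $t_k$ be equally spaced with step $h$.*

1. *If $K$ is fixed, $Z_n$ is calibrated when $nh^{4(K-1)}\to\infty$, and the size tends to one when $nh^{4(K-1)}\to0$.*
2. *If the $t_k$ span an interval of fixed length $\ell$, let $K^*$ solve*
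$$2K^*\log\frac{8eK^*}{v\ell^2}=\log n,\qquad\text{so that}\qquad K^*\sim\frac{\log n}{2\log\log n}.$$
*Then $Z_n$ is calibrated for $K\le K^*-\sqrt{K^*}$, and the size tends to one for $K\ge K^*+\sqrt{K^*}$.*

**Example 1.** For 10,032 automobile claims, Fung (2022) uses five sliding weights. Their variance is that of the log losses, and their centres are half a standard deviation apart. The population version of this design has $vh^2\le1/12$, so $H\ge2520$ and $N\ge2.3\times10^{13}$. This figure is only indicative, because Theorem 1 leaves a constant unspecified. It also does not bear directly on that data analysis, which reports parameter-specific statistics for censored and truncated losses.

### 4.2 Nested weights

The standard design behaves better.

**Theorem 2.** *Suppose that the weights are nested and the conditions of Appendix A hold. There is $c>0$ such that $Z_n$ is calibrated whenever $K\le c\log n$, however closely the $s_k$ are spaced.*

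## 5 Model diagnostic with the observed Jacobian

Let $Z_n^{\rm obs}$ be the statistic (2.2) with each $\hat Eg(\mathbf w_k)$ in (3.1) replaced by $\mathbb P_ng(\mathbf w_k)$, keeping $\hat\Omega$. These matrices are already computed when fitting the SWLE.

This is the overidentification statistic of Hansen (1982) for the stacked equations $\mathbb P_n\mathcal A_\Psi\mathbf w_k=0$, with weighting matrix $\hat\Omega^{-1}$. Such equivalences are familiar for linear instrumental variables (Windmeijer, 2019), and Kume and Walker (2026) stack weighted Stein equations for estimation. Our contribution is the range of validity.

**Theorem 3.** *Suppose that the weights are sliding, the conditions of Appendix A hold, and $K/\log n\to\tau\in[0,\infty)$. Put*
$$\tau^*=\frac{1+2s\phi_0}{4}.$$
*Whatever the spacing of the $t_k$, the statistic $Z_n^{\rm obs}$ is calibrated if $\tau<\tau^*$. If $\tau>\tau^*$, its size tends to zero at every fixed level.*

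**Remark 1.** Under part 1 of Theorem 1, the proofs give $Z_n^{1/2}-(Z_n^{\rm obs})^{1/2}\to0$ in probability. In that range, the modification loses no power against contiguous alternatives.

**Remark 2.** Let $h_j$ be the orthonormal Hermite polynomials. The analysis of the statistic $I_n$ in the proof of Theorem 3 uses neither $s>0$ nor distinctness of the $t_k$. Taking $P=1$, standard normal data, $s=0$ and $\omega(z)=z^K$ there gives $I_n=n\sum_{j=3}^{m}(\mathbb P_nh_j)^2$ with $m=2K$. This statistic is calibrated if $m/\log n$ has a limit below $1/2$, and its size tends to zero if the limit is finite and above $1/2$. The bound of Basse-O'Connor and Kramer-Bang (2025) gives calibration only below $1/(3\log 3)\approx0.30$.

## 6 Concluding remarks

With sliding weights, adding weight functions or moving them closer together can make the meta Wald test reject a correct model. The number $N$ identifies when this happens. The observed Jacobian removes this failure at no extra fitting cost, although the chi-square approximation still supports only logarithmically many weights.

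Our results are asymptotic and concern complete data, the linear model and non-random hyperparameters. We have not determined the sharp threshold for nested weights. The Gamma and inverse-Gaussian GLMs, parameter-specific statistics and censored data also remain open.

## Appendix A Regularity conditions

1. The pairs $(x_i,Y_i)$ are i.i.d. from (2.1), with a distribution that does not depend on $n$.
2. The vector $x$ is bounded, its first entry is one, and $E[xx^T]$ is positive definite.
3. The $K\ge2$ weights are non-random and distinct. The bound $T$, and $s$ or $\tilde\theta$, are fixed.

Positive constants $c,C$ may change from line to line but do not depend on $n$, $K$ or the positions of the weights. We discard events of vanishing probability without further mention.

## Appendix B Proofs

### B.1 Proof of Lemma 1

The density $f^*$ is normal with mean $\mu^*=(x^T\beta+\phi t)/(1+s\phi)=:x^T\beta^*$ and variance $\phi^*=\phi/(1+s\phi)$. The map $\Psi\mapsto(\beta^*,\phi^*)$ has an invertible Jacobian. Hence the weighted score is an invertible linear transform of $W\cdot\big(x(y-\mu^*),\,(y-\mu^*)^2-\phi^*\big)$. Adding $\beta^{*T}$ times the first block to the last entry gives
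$$W\cdot\big(x(y-\mu^*),\;y(y-\mu^*)-\phi^*\big)=\mathcal A_\Psi\mathbf w/(1+s\phi).$$
The score is thus $B(\Psi)\mathcal A_\Psi\mathbf w$ for a non-random invertible matrix $B(\Psi)$. Since $E_\Psi[\mathcal A_\Psi\mathbf w\mid x]=0$, its expected Jacobian is $-B\,E_\Psi g(\mathbf w)$. The factor $B$ cancels from the sandwich covariance, which gives (3.1).

For part 2, differentiate $\mathbb P_n\mathcal A_{\hat\Psi(t)}W_t=0$ in $t$. Since $\partial_tW_t=yW_t$,
$$\mathbb P_n\mathcal A_{\hat\Psi(t)}(yW_t)-\mathbb P_ng(W_t)\hat\Psi'(t)=0.$$
The first term vanishes by the last estimating equation. ∎

### B.2 Reduction to a sum of independent vectors

Write $\mathcal A=\mathcal A_{\Psi_0}$. Let $\mathcal U$ be the span of the entries of $\mathbf w_1,\dots,\mathbf w_K$, which has dimension $D=(P+1)K$. Each $u\in\mathcal U$ is uniquely $\sum_ku_k$, with $u_k$ in the span of the entries of $\mathbf w_k$. Gaussian integration by parts gives
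$$\|u\|^2:=E(\mathcal Au)^2=\phi_0Eu^2+\phi_0^2Eu_y^2.\tag{B.1}$$
Define $\|u\|_\wedge$ in the same way from $\hat E$ and $\hat\Psi$. We use the same symbols for the dual norms of linear functionals on $\mathcal U$.

With $\Delta_k=\sqrt n(\hat\Psi^{(k)}-\Psi_0)$, put
$$M(u)=\sqrt n\,\mathbb P_n\mathcal Au=\sum_k\mathbb P_ng(u_k)\Delta_k,\qquad L(u)=\sum_k\hat Eg(u_k)\Delta_k .$$
By Lemma 1, with minima over $a\in\mathbb R^{P+1}$,
$$Z_n=\min_a\|L-\hat Eg(\cdot)a\|_\wedge^2,\qquad Z_n^{\rm obs}=\min_a\|M-\mathbb P_ng(\cdot)a\|_\wedge^2.\tag{B.2}$$
We compare both with $I_n=\min_a\|M-Eg(\cdot)a\|^2$.

The matrix $G=Eg(\mathbf w)$ is invertible. Indeed, $E[y\mathbf w]=G\Psi_0$, so a column operation gives
$$\phi_0\det G=\det E[W(x^T,y)^T(x^T,y)]>0.$$
By compactness, $G^{-1}$ is bounded over the allowed weights. Testing on the entries of $\mathbf w_1$ gives $\|Eg(\cdot)a\|\ge c|a|$.

We also need complex hyperparameters. In the sliding case, let $W_z=e^{zy-sy^2/2}$. In the nested case, translate $y$ so that $\tilde\theta=0$ and let $W_z=e^{-zy^2/2}$. Choose a filled ellipse $\mathcal V$, with foci at the ends of the hyperparameter interval, so thin that $G(z)=Eg(\mathbf w_z)$ is invertible near $\mathcal V$. In the nested case, also require $\operatorname{Re}z>-1/(16\phi_0)$ there. Define
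$$\Delta(z)=\{\mathbb P_ng(\mathbf w_z)\}^{-1}\sqrt n\,\mathbb P_n\mathcal A\mathbf w_z,\qquad R(z)=\sqrt n(\hat E-\mathbb P_n)g(\mathbf w_z).$$
The function $\Delta(z)$ interpolates the $\Delta_k$.

Apply the central limit theorem in the Hilbert space of square-integrable analytic functions on a neighbourhood of $\mathcal V$, together with a Taylor expansion in $\hat\Psi$. It follows that $(R,\Delta)$ is analytic there and converges in law to a centred Gaussian element. In particular, $R$, $\Delta$ and $\Delta'$ are $O_p(1)$ uniformly on $\mathcal V$.

**Lemma 2.** *Suppose that $K=O(\log n)$ and that, for fixed $\gamma\in(0,1/10]$, fixed $\delta\in(0,1/2]$ and all large $n$,*
$$u^2+u_y^2\le n^\gamma e^{(1-\delta)y^2/(2\phi_0)}\|u\|^2\qquad(u\in\mathcal U).\tag{B.3}$$
*Then*
$$(Z_n^{\rm obs})^{1/2}=I_n^{1/2}+o_p(1),\qquad|Z_n^{1/2}-I_n^{1/2}|\le2\|L-M\|+o_p(1).$$
*If also $\gamma(1+\delta)<\delta$, any statistic whose square root is $I_n^{1/2}+o_p(1)$ is calibrated.*

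**Proof.** Take an orthonormal basis $u^1,\dots,u^D$. Let $F$ range over the products $u^iu^j$ and $u^i_yu^j_y$ and the entries of $g(u^i)$. By (B.3), $E_\Psi[F\mid x]$ and its $\Psi$-gradient are bounded by $Cn^\gamma$ near $\Psi_0$. Chebyshev's inequality and $\hat\Psi-\Psi_0=O_p(n^{-1/2})$ give
$$\sum_F(\hat EF-EF)^2=O_p(D^2n^{2\gamma-1}).$$
Also, $E\sum_i|(\mathbb P_n-E)g(u^i)|^2\le CD/n$ by (B.1).

Thus the two norms agree up to a factor $1+O_p(n^{-1/3})$, and both $\hat Eg$ and $\mathbb P_ng$ are within $O_p(n^{-1/3})$ of $Eg$ in operator norm. The first assertion follows from (B.2), because $\|Eg(\cdot)a\|\ge c|a|$ and $E\|M\|^2=D$.

Put $X=(\mathcal Au^1,\dots,\mathcal Au^D)^T$. It has mean zero and identity covariance, and $|X|^2=\sup_{\|u\|=1}(\mathcal Au)^2$. Since $(1-\delta)(1+\delta)<1$, (B.3) gives $E|X|^{2+2\delta}\le Cn^{\gamma(1+\delta)}$. The statistic $I_n$ is the squared length of a non-random $\nu$-dimensional projection of $n^{-1/2}\sum_iX_i$.

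Replace the projected summands one at a time by Gaussian vectors. For a test function with bounded second and third derivatives, the second-order Taylor remainder at an increment $\xi$ is at most $C|\xi|^{2+2\delta}$. The total error is therefore at most $Cn^{-\delta}(n^{\gamma(1+\delta)}+D^2)\to0$. Apply this to smooth radial cut-offs of fixed width, whose derivative bounds do not depend on $\nu$. The densities of $(\chi^2_\nu)^{1/2}$ are uniformly bounded, so letting the width shrink proves the claim. ∎

### B.3 A technical lemma

For sliding weights, rescale $y$ so that $v=1$. The statistics, $N$ and $\tau^*$ are unchanged, and now $1-2s=1/\phi_0$ and $\tau^*=\phi_0/4$. Write $A\lesssim B$ for $A\le e^{C\sqrt K}B$. Put $d=2K$ and $\omega(z)=\prod_k(z-t_k)$, so that $H=\sum_k\omega'(t_k)^{-2}$.

Let $\mathcal E$ consist of the functions
$$p(y)=\frac1{2\pi i}\oint\frac{Q(z)}{\omega(z)^2}\,e^{zy-z^2/2}\,dz,\qquad\deg Q<d,\tag{B.4}$$
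where the contour encloses all the $t_k$. This is the span of the $e^{t_ky}$ and $ye^{t_ky}$, and it is closed under differentiation and translation.

Let $\varphi$ be the standard normal density. For $p=\sum_ja_jh_j$, put $|p|_m^2=\sum_j(j+1)^m|a_j|^2$. Thus $|p|_0$ is the $L^2(\varphi)$ norm.

**Lemma 3.** *For $p$ and $Q$ as in (B.4):*

1. *$\sup_{\mathcal V}|Q|\lesssim\sqrt{d!}\,|p|_0$. If $Q=1$, then $|p|_0^2\lesssim1/d!$.*
2. *$|p|_{m+1}\le C\sqrt K\,|p|_m$ for $m=0,1$.*
3. *Uniformly in $0<\eta\le1/8$,*
$$p(y)^2+p'(y)^2\lesssim\eta^{-1/2}\exp\{4K\eta+(1-\tanh\eta)y^2/2\}\,|p|_0^2.$$

**Proof.** Expand $Q/\omega^2=\sum_{j\ge0}c_jz^{-j-1}$ at infinity. Since $e^{zy-z^2/2}=\sum_jz^jh_j(y)/\sqrt{j!}$, we have $a_j=c_j/\sqrt{j!}$. Also, $Q$ is the polynomial part of $\omega^2\sum_{j<d}c_jz^{-j-1}$.

Let $r=\sqrt{d/e}$, so that $r^{2(d-j)}\le d!/j!$ for $j\le d$. On $|z|=r$, this Laurent polynomial is bounded by
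$$d(1+T/r)^d\sqrt{d!}\,|p|_0\lesssim\sqrt{d!}\,|p|_0.$$
Cauchy's coefficient estimates give $|Q|\lesssim\sqrt{d!}\,|p|_0$ on $|z|\le r+C$ for any fixed $C$, and in particular on $\mathcal V$.

Let $\bar Q$ be the maximum of $|Q|$ on $|z|=r+T$. Integrating $z^jQ/\omega^2$ over this circle gives $|c_j|\lesssim(r+T)^{j-d}\bar Q$. For $j\ge d$ we have $(r+T)^{2(j-d)}d!/j!\le C2^{d-j}$, because $(r+T)^2\le d/2$ for all but finitely many $d$. Hence
$$a_j^2\lesssim2^{d-j}\bar Q^2/d!\lesssim2^{d-j}|p|_0^2\qquad(j\ge d).\tag{B.5}$$
If $Q=1$, then $c_j=0$ for $j<d-1$ and $c_{d-1}=1$, which completes part 1. Part 2 follows from (B.5) by splitting the sum at a large multiple of $d$.

For part 3, (B.5) gives $\sum_ja_j^2e^{2\eta j}\lesssim e^{4K\eta}|p|_0^2$. Mehler's formula reads
$$\sum_je^{-2\eta j}h_j(y)^2=(1-e^{-4\eta})^{-1/2}e^{(1-\tanh\eta)y^2/2}.$$
Apply the Cauchy–Schwarz inequality to $p$, and then to $p'\in\mathcal E$, using $|p'|_0\le|p|_1$. ∎

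Every $u\in\mathcal U$ has the form $e^{-sy^2/2}\sum_{j=1}^Px_jp_j(y)$ with $p_j\in\mathcal E$. The function $e^{-sy^2}f(y\mid x)$ lies between $ce^{-C|y|}\varphi(y)$ and $Ce^{C|y|}\varphi(y)$. By Jensen's inequality and $|yp|_0\le2|p|_1\le C\sqrt K|p|_0$, we have $|p|_0^2\lesssim\int p^2e^{-C|y|}\varphi$. Since $E[xx^T]$ is positive definite,
$$\sum_j|p_j|_0^2\lesssim\|u\|^2.\tag{B.6}$$
Part 3 of Lemma 3 also gives
$$u^2+u_y^2\lesssim\eta^{-1/2}(1+y^2)\exp\{4K\eta+(\phi_0^{-1}-\tanh\eta)y^2/2\}\sum_j|p_j|_0^2.\tag{B.7}$$

Suppose that $K/\log n\to\tau<\infty$. By (B.6) and (B.7), condition (B.3) holds for any $\gamma>4\tau\eta$ and $\delta<\phi_0\tanh\eta$. Taking $\eta$ small, the first assertion of Lemma 2 always applies. If $\tau<\phi_0/4$, we can also arrange $\gamma(1+\delta)<\delta$, so all of Lemma 2 applies.

### B.4 Proof of Theorem 1 and Corollary 1

**Step 1: an exact formula for the remainder.** Let $Q_j$ correspond to $p_j$ in (B.4), and put $q_j=Q_je^{-z^2/2}$. Then $u_k$ is the residue of $\sum_jq_jx_jW_z/\omega^2$ at $t_k$. These poles are simple for $j\ge2$.

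Let $R_j$ be the $j$th row of $R$. From the definitions of $L$ and $M$,
$$\sqrt n(L-M)(u)=\sum_{j,k}\operatorname{Res}_{t_k}\big(q_jR_j/\omega^2\big)\,\Delta(t_k).$$
Expanding $\Delta(z)$ about each $t_k$ turns this into
$$\sqrt n(L-M)(u)=\frac1{2\pi i}\oint_{\partial\mathcal V}\frac{\sum_jq_jR_j\Delta}{\omega^2}\,dz-\sum_k\frac{q_1(t_k)}{\omega'(t_k)^2}R_1(t_k)\Delta'(t_k).\tag{B.8}$$
By (3.2), $R_1\Delta'=n\hat Eg(W_t)\hat\Psi'(t)$, which is the discrepancy described in Section 3.

On any fixed ellipse with foci $\pm T$, partial fractions and the Cauchy–Schwarz inequality give
$$|\omega(z)|^{-2}=\Big|\sum_k\frac1{\omega'(t_k)(z-t_k)}\Big|^2\le CKH.\tag{B.9}$$

**Step 2: proof of part 1.** Combining (B.8), (B.9), Lemma 3 and (B.6) gives
$$\|L-M\|\lesssim O_p(1)\sqrt{N/n}.$$
This tends to zero if the constant in the theorem is large enough. Moreover, $N\ge d!\,e^{-CK}$ forces $K=o(\log n)$. Lemma 2 proves part 1.

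**Step 3: a lower bound.** Assume the hypothesis of part 2. Let $u_*$ have $Q_1=1$ and all other $Q_j=0$.

Take $\eta=\max(K^{-1/2},n^{-1/4})/8$ in (B.7). With probability tending to one, $|\hat\phi^{-1}-\phi_0^{-1}|\le\frac12\tanh\eta$. Integrating (B.7) under the true or fitted model then costs a factor of at most $e^{C/\eta}\lesssim1$. By Lemma 3,
$$\|u_*\|^2+\|u_*\|_\wedge^2\le\sigma^2:=\exp(C\sqrt K+Kn^{-1/4})/d!.$$
If the constant in the theorem is large enough, then
$$H^2/(n\sigma^2K)\to\infty.\tag{B.10}$$
For $K\le\sqrt n$, this follows from the hypothesis, since $Kn^{-1/4}\le\sqrt K$. For $K>\sqrt n$, it follows from $N\ge d!\,e^{-CK}$.

Let $a$ attain the minimum for $Z_n$ in (B.2). Testing on the entries of $\mathbf w_1$ gives $|\Delta_1-a|\le CZ_n^{1/2}$. Also, $|\hat Eg(u_*)|\le C\|u_*\|_\wedge$ and $M(u_*)=O_p(\sigma)$. Consequently
$$|(L-M)(u_*)|\le\sigma\{CZ_n^{1/2}+O_p(1)\}.\tag{B.11}$$

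For $u_*$, the integral in (B.8) is $o_p(H)$. It suffices to check this along two kinds of subsequence.

- If $K$ is bounded, then $H\to\infty$, while $|\omega|^{-2}$ is bounded on $\partial\mathcal V$.
- If $K\to\infty$, let $\Phi$ map the complement of $[-T,T]$ conformally onto the exterior of the unit disc, fixing infinity. Apply the maximum principle to $\Phi^K/\omega$ outside a smaller confocal ellipse. With (B.9), this gives $|\omega|^{-2}\le Ce^{-cK}KH$ on $\partial\mathcal V$.

Let $\pi_n$ be the probability measure with mass $\omega'(t_k)^{-2}/H$ at $t_k$. We have shown that
$$\frac{\sqrt n}H(L-M)(u_*)=-\Xi_n+o_p(1),\qquad\Xi_n=\int e^{-t^2/2}R_1(t)\Delta'(t)\,\pi_n(dt).$$
By (B.10) and (B.11), part 2 follows if every subsequential limit law of $\Xi_n$ has no atom at zero.

**Step 4: the limit has no atom.** Pass to a subsequence along which $\pi_n\to\pi$ weakly. Put $\varrho=y-x^T\beta_0$, and let $\lambda=(\varrho\,x^TE[xx^T]^{-1},\,\varrho^2-\phi_0)$ be the influence function of the MLE. Let $\dot g_i(z)=\partial E_\Psi g(W_z)/\partial\Psi_i$ at $\Psi_0$. The pair $(R_1,\Delta)$ has influence function
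$$\iota(x,y)=\Big(\sum_i\lambda_i\dot g_i(z)-g(W_z)+E[g(W_z)\mid x],\;\;G(z)^{-1}\mathcal A\mathbf w_z\Big).$$
The support $\mathcal L$ of its Gaussian limit is the closed linear span of the $\iota(x,y)$, for $x$ in its support and $y\in\mathbb R$. Indeed, both sets are the orthogonal complement of the kernel of the covariance operator.

The limit of $\Xi_n$ is a continuous quadratic form in this Gaussian element, and hence a weighted sum of independent $\chi^2_1$ variables. Either it has no atoms, or the form vanishes on $\mathcal L$. Suppose the latter.

Since $s>0$, the terms $g(W_z)$ and $\mathcal A\mathbf w_z$ are bounded in $y$. Take the part of $\iota$ that is odd in $\varrho$, divide by $\varrho$, let $\varrho\to\infty$, and average over $x$. As $E[xx^T]^{-1}Ex$ is the first unit vector $\mathbf e_1$, this shows that $(\dot g_1,0)\in\mathcal L$. Evaluating the form at $\iota+(\dot g_1,0)$ and at $\iota$, and subtracting, gives
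$$\int e^{-t^2/2}\,\dot g_1(t)\,\partial_t\{G(t)^{-1}\mathcal A\mathbf w_t(x,y)\}\,\pi(dt)=0\qquad\text{for all }y.\tag{B.12}$$
The integrand is $e^{-t^2/2}W_t(y)$ times a cubic in $y$ whose coefficients are continuous in $t$. The leading coefficient is $(1+s\phi_0)\dot g_1(t)G(t)^{-1}\mathbf e_{P+1}$.

To see that this coefficient never vanishes, note that
$$E_\Psi[g(W_t)\mid x]=E_\Psi[W_t\mid x]\Big(x^T,\;\frac{t-sx^T\beta}{1+s\phi}\Big).$$
Let $b=((s\beta_0-t\mathbf e_1)^T,\,1+s\phi_0)^T$. When $\phi=\phi_0$, we obtain
$$E_\Psi[g(W_t)\mid x]\,b=s\,x^T(\beta_0-\beta)\,E_\Psi[W_t\mid x].$$
Setting $\beta=\beta_0$ shows that the first $P$ rows of $G(t)$ annihilate $b$. Hence $G(t)^{-1}\mathbf e_{P+1}$ is a nonzero multiple of $b$. Differentiating in $\beta_1$ gives $\dot g_1(t)b=-sEW_t\ne0$.

By continuity, the leading coefficient has one sign on $[-T,T]$. For large $y$, the integrand in (B.12) has that sign for every $t$, which is a contradiction. This proves Theorem 1.

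**Step 5: the corollary.** For equal spacing, in the original scale,
$$H=(vh^2)^{-(K-1)}\binom{2K-2}{K-1}\Big/\{(K-1)!\}^2.$$
This gives part 1. If $h=\ell/(K-1)$, Stirling's formula gives
$$\log N=2K\log\{8eK/(v\ell^2)\}+O(\log K).$$
The main term is eventually increasing, with derivative asymptotic to $2\log K$. Moving $K$ from $K^*$ by $\sqrt{K^*}$ or more therefore changes it by an amount that dominates $C\sqrt K$. Part 2 follows from Theorem 1. ∎

### B.5 Proof of Theorem 2

Now let $\omega(z)=\prod_k(z-s_k)$. Every $u\in\mathcal U$ has the form
$$u=\frac1{2\pi i}\oint_{\partial\mathcal V}\frac{\mathbf Q(z)^T\mathbf w_z}{\omega(z)}\,dz=(x^T,y)\,\mathbf p(y^2/2),\tag{B.13}$$
where $\mathbf Q$ is a vector of polynomials of degree less than $K$. By partial fractions, the Laplace transform of $\mathbf p$ at $\zeta$ is $-\mathbf Q(-\zeta)/\omega(-\zeta)$.

Using $f(y\mid x)\ge ce^{-y^2/\phi_0}$ and pairing $y$ with $-y$, we get
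$$\|u\|^2\ge c\int_0^\infty|\mathbf p(y^2/2)|^2\min(1,y^2)\,e^{-y^2/\phi_0}\,dy .$$
By the Cauchy–Schwarz inequality, the Laplace transform is bounded by $C\|u\|$ for $\operatorname{Re}\zeta\ge2/\phi_0$. Thus $|\mathbf Q|\le e^{CK}\|u\|$ on a fixed disc. Since $\deg\mathbf Q<K$, a bound of the same form holds on $\mathcal V$.

On $\partial\mathcal V$ we have $|\omega|\ge e^{-CK}$, so (B.13) gives
$$u^2+u_y^2\le e^{CK}e^{y^2/(4\phi_0)}\|u\|^2.$$
All poles are now simple, so
$$\sqrt n(L-M)(u)=\frac1{2\pi i}\oint_{\partial\mathcal V}\frac{\mathbf Q^TR\Delta}{\omega}\,dz,$$
and $\|L-M\|=O_p(e^{CK}n^{-1/2})$. For $K\le c\log n$ with $c$ small, Lemma 2 applies with $\gamma=1/10$ and $\delta=1/2$. ∎

### B.6 Proof of Theorem 3

The case $\tau<\tau^*$ follows from Lemma 2 and the last paragraph of Section B.3. Let $\tau>\tau^*=\phi_0/4$. By Lemma 2,
$$(Z_n^{\rm obs})^{1/2}=I_n^{1/2}+o_p(1)\le\Big|n^{-1/2}\sum_iX_i\Big|+o_p(1).$$
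We show that a fixed fraction of $E|X|^2=D$ comes from losses too extreme to appear in the sample.

**Step 1: short intervals contribute little.** We claim that, for every interval $B$,
$$E[|X|^2;Y\in B]\le C\sqrt K\,\operatorname{length}(B).\tag{B.14}$$
Fix $x$ and put $\mu=x^T\beta_0$, $U=uf^{1/2}$ and
$$\psi=f^{1/2}\mathcal Au=\tfrac12(y-\mu)U-\phi_0U_y.$$
The function $U$ is a translate, by a bounded amount, of $p\sqrt\varphi$ for some $p\in\mathcal E$. Integration by parts gives
$$\int\psi^2=\int\big\{\tfrac14(y-\mu)^2U^2+\phi_0^2U_y^2+\tfrac12\phi_0U^2\big\}\ge c|p|_1^2.$$
The Hermite recurrences and Lemma 3 give $\int\psi_y^2\le C|p|_2^2\le CK\int\psi^2$. Hence $\sup_y\psi^2\le C\sqrt K\int\psi^2$.

Averaging over $x$ yields $E_x\psi(x,y)^2\le C\sqrt K\|u\|^2$ for each $y$. This quadratic form in $u$ has rank at most $2P$, since it depends only on the numbers $p_j(y)$ and $p_j'(y)$. Its trace, $E_x[|X|^2f(y\mid x)]$, is thus at most $C\sqrt K$. This proves (B.14).

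**Step 2: the far tail contributes much.** We claim that for each $\theta\in(0,1)$ there is $\kappa>0$ such that, for large $K$,
$$E[|X|^2;|Y|>2\theta\sqrt d]\ge\kappa K.\tag{B.15}$$
The left side is the trace of a quadratic form on $\mathcal U$, so we may use complex coefficients.

Fix $\theta<\theta_1<\theta_2<1$. Let $\mathcal Z$ be the set of points in $3\mathbb Z+3i\mathbb Z$ with $\operatorname{Re}z\ge\theta_1\sqrt d$ and $|z|\le\theta_2\sqrt d$. Its cardinality is of order $K$. For $z\in\mathcal Z$, put $k_z(y)=e^{zy-z^2/2-|z|^2/2}$.

In $L^2(\varphi)$ we have $|\langle k_z,k_{z'}\rangle|=e^{-|z-z'|^2/2}$. By diagonal dominance, the Gram matrix has eigenvalues in $[1/2,2]$. Moreover, $|k_z|^2\varphi=\varphi(y-2\operatorname{Re}z)$ has mass at most $e^{-cK}$ on $|y|\le2\theta\sqrt d$.

To approximate $k_z$ from $\mathcal E$, define
$$\varepsilon_z(y)=\frac{\omega(z)^2e^{-|z|^2/2}}{2\pi i}\oint_{|\zeta|=|z|+1}\frac{e^{\zeta y-\zeta^2/2}}{\omega(\zeta)^2(\zeta-z)}\,d\zeta .$$
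By the residue theorem, $k_z-\varepsilon_z$ lies in the complexification of $\mathcal E$. Expanding the contour shows that the Hermite coefficients of $\varepsilon_z$ vanish for $j<d$. For $j\ge d$, their squared moduli are $\lesssim e^{-\rho}\rho^j/j!$, where $\rho=(|z|+1)^2$. Since $\rho/d$ stays bounded away from one from below, the Poisson tail bound gives $|\varepsilon_z|_1\le e^{-cK}$.

The functions $k_z-\varepsilon_z$ therefore span a space of dimension $\#\mathcal Z$, on which
$$\int_{|y|\le2\theta\sqrt d}(|p(y)|^2+|p'(y)|^2)\,\varphi(y)\,dy\le e^{-cK}|p|_0^2.$$
For $u=e^{-sy^2/2}p$, (B.6) now gives $E[|\mathcal Au|^2;|Y|\le2\theta\sqrt d]\lesssim e^{-cK}\|u\|^2$. The trace in (B.15) is thus at least $\#\mathcal Z/2$ for large $K$.

**Step 3: conclusion.** Put $b_\pm=\{2\phi_0(1\pm\epsilon)\log n\}^{1/2}$. Since $\tau>\phi_0/4$, there is $\theta<1$ such that, for all small $\epsilon$, eventually $b_+\le2\theta\sqrt d$. Split $X$ according to the events $|Y|\le b_-$, $b_-<|Y|\le b_+$ and $|Y|>b_+$. Let $S_1,S_2,S_3$ be the corresponding centred sums divided by $\sqrt n$.

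For the first sum, (B.15) gives $E|S_1|^2\le D-\kappa K$. By (B.6) and (B.7) with $\eta$ small, $|X|^2\le n^{1-\epsilon/2}$ on $|y|\le b_-$. The summands have covariance at most the identity, so
$$\operatorname{Var}|S_1|^2\le2D+4n^{-\epsilon/2}D.$$
Thus $|S_1|^2\le D-\kappa K/2$ with probability tending to one.

For the second sum, (B.14) gives $E|S_2|^2\le C\epsilon K$, with $C$ independent of $\epsilon$.

For the third, $n\Pr(|Y|>b_+)\to0$. With probability tending to one, $S_3$ consists only of its centring term. By Bessel's inequality, this term has length at most $\{n\Pr(|Y|>b_+)\}^{1/2}\to0$.

The square root of the critical value is $\sqrt D+O(1)$. Outside an event of vanishing probability, rejection therefore requires $|S_2|\ge c\sqrt K$, with $c$ independent of $\epsilon$. By Markov's inequality, the upper limit of the size is at most $C\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎
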